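\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[top=1.37in, bottom=1.37in, left=1.1in, right=1.1in]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\title{Smoothness Thresholds for Bayesian Minimum Hellinger Distance Methods When the Density Is Not Bounded Away from Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu and Hooker obtain a robust posterior by projecting a nonparametric posterior onto a parametric family in Hellinger distance. Their Bernstein-von Mises theorem assumes a density on $[0,1]$ that is bounded away from zero and has H\"older smoothness $\beta>1/2$. We study what is possible without the lower bound, for univariate data, a scalar parameter and a nondegenerate projection, under regularity conditions on the family. The answer depends on an index $\gamma$ that measures how much weight the fitted model places where the true density is small. If $2\beta\gamma<1$, no method estimates the projection at rate $n^{-1/2}$ locally uniformly. If $2\beta\gamma>1$ and $\beta>1$, a random histogram with polynomial pieces satisfies the Bernstein-von Mises theorem. Under a small proportion of gross errors, the critical smoothness is $1$ for normal, logistic and Student location families and $(\nu+1)/(\nu-1)$ for the Student $t_\nu$ scale family with $\nu>1$. For Cauchy scale, infinite differentiability is not enough. On $[0,1]$, for families whose score vanishes on no interval, efficient inference is possible on every ball of a Denjoy-Carleman class if and only if the class is quasi-analytic.
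\end{abstract}

\section{Introduction}

This paper asks how much smoothness minimum Hellinger distance methods need when the data density can be small. We prove lower bounds that apply to every estimator and every prior, and we construct priors that match them.

Suppose that $X_1,\ldots,X_n$ are independent univariate observations with density $g_0$, and that $\{f_\theta:\theta\in\Theta\}$ is a proposed model. Let $T(g)$ be the parameter for which $f_\theta$ is closest to $g$ in Hellinger distance. Beran \cite{Beran} showed that evaluating $T$ at a kernel density estimate can be both robust and efficient. Wu and Hooker \cite{WH} introduced two Bayesian versions. The first, MHB, evaluates $T$ at the posterior mean of the density. The second, BMH, reports the posterior distribution of $T(g)$. For a random histogram prior they give a Bernstein-von Mises (BvM) theorem when $g_0$ is bounded away from zero on $[0,1]$ and is $\beta$-H\"older with $\beta>1/2$. They suggest that transformations extend the analysis to the real line, where their gross-error theorem and their normal examples are set.

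No density on the line is bounded away from zero, and this changes what can be achieved. Let $\theta$ be scalar, let $v$ be the derivative of $f_\theta^{1/2}$ at $\theta=T(g_0)$, and define
\begin{equation}\label{eq:index}
\gamma=\gamma(g_0)=\sup\Big\{a>0:\int |v|\,g_0^{-a}<\infty\Big\},
\qquad r(\beta,a)=\frac{(1+2a)\beta}{2(\beta+1)},
\end{equation}
with $\sup\emptyset=0$ and $0\cdot\infty=0$. Informally, the data cannot resolve $g_0$ where it lies below $\Delta=n^{-\beta/(\beta+1)}$. Its square root is uncertain there by $\Delta^{1/2}$, and $T$ gives that region a weight of about $\Delta^\gamma$. The product is $n^{-r(\beta,\gamma)}$, which is $o(n^{-1/2})$ exactly when $2\beta\gamma>1$.

Under the conditions of Section 2.1 on the family and on $g_0$, we prove both sides of this calculation. If $2\beta\gamma>1$ and $\beta>1$, MHB and BMH are efficient under a prior that depends on $\beta$ and $n$ but not on the family (Theorem \ref{thm:upper}). If $2\beta\gamma<1$, no estimator improves on the exponent $r(\beta,\gamma)$ uniformly near $g_0$ (Theorem \ref{thm:lower}). There are three consequences.

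First, we obtain the critical smoothness for inference on $T(g_0)$ in small gross-error neighborhoods. It is at least $1$ for every location family with a positive density that meets our conditions, and it equals $1$ for the normal. The condition $\beta>1/2$ therefore does not extend to contaminated normal data under any prior. Second, a density prior chosen in advance, and consistent at smooth positive densities, cannot give efficiency in all families, even correctly specified ones with bounded score (Theorem \ref{thm:generic}). Third, on $[0,1]$ and for families whose score vanishes on no interval, the Denjoy-Carleman classes that can replace the lower bound on $g_0$ are precisely the quasi-analytic ones (Theorem \ref{thm:qa}).

For densities bounded away from zero, smooth integral functionals have critical smoothness $1/4$ \cite{BR,BM}, and BvM theorems for random histograms were developed by Castillo and Rousseau \cite{CR}. The posterior corrections of \cite{Yiu} allow more general priors but assume a negligible second-order remainder, which is the quantity at issue here. The closest work on small densities is that of Han, Jiao, Weissman and Wu \cite{HJWW}. They found the minimax rate for entropy over Lipschitz balls of smoothness at most two, and their exponent in one dimension is the one we obtain for the normal location family. Berrett and Samworth \cite{BS} give efficient estimators of functionals such as $\int g^\kappa$ with $\kappa>1/2$, under conditions on the derivatives of $g$ relative to $g$. The level $n^{-\beta/(\beta+1)}$ also marks the failure of asymptotic equivalence with white noise \cite{RSH}. Our lower bound uses the moment matching method of \cite{LNS,HJWW}. What we add is the threshold \eqref{eq:index} attached to each density and family, and a posterior that attains it without correction, at smoothness beyond two and with no condition on relative derivatives.

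Section 2 introduces the functional and the prior and proves consistency. Section 3 contains the efficiency theorem and the lower bound. Gross errors are treated in Section 4, examples are given in Section 5, and Section 6 discusses what remains open.

\section{Minimum Hellinger Distance Estimates}

The sample space $\mathscr X$ is $\mathbb R$ or $[0,1]$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\mathscr X)$, $h(f,g)=\|f^{1/2}-g^{1/2}\|$, and $G_0$ for the distribution with density $g_0$. For $\beta>0$ let $m=\lceil\beta\rceil-1$, and let $\mathscr C^\beta$ consist of the functions with
\[
\|g\|_{\mathscr C^\beta}=\max_{0\le i\le m}\|g^{(i)}\|_\infty+\sup_{x\ne y}\frac{|g^{(m)}(x)-g^{(m)}(y)|}{|x-y|^{\beta-m}}<\infty .
\]
Put $\mathscr C^\infty=\bigcap_\beta\mathscr C^\beta$. Constants $c$ and $C$ may change between appearances. They never depend on $n$ or on the interval under consideration.

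\subsection{The Functional and Its Information}

Let $\Theta$ be a compact interval and $s_\theta=f_\theta^{1/2}$. We assume the following throughout.
\begin{description}
\item[A1] The map $\theta\mapsto s_\theta\in L_2$ is injective and twice continuously differentiable, and $\dot s_\theta\neq0$.
\item[A2] For each $\theta$, the function $x\mapsto\dot s_\theta(x)$ has bounded variation.
\end{description}
For integrable $g\ge0$, let $T(g)$ be the smallest maximizer of $\theta\mapsto\langle s_\theta,g^{1/2}\rangle$. Multiplying $g$ by a positive constant does not change $T(g)$. We call a density $g_0$ \emph{regular} if the maximizer $\theta_0=T(g_0)$ is unique and interior, and $H=-\langle\ddot s_{\theta_0},g_0^{1/2}\rangle>0$. With $v=\dot s_{\theta_0}$ we then have $\langle v,g_0^{1/2}\rangle=0$. The influence function on $\{g_0>0\}$ and its variance are
\[
\tilde T=\frac{v}{2Hg_0^{1/2}},\qquad V=\int\tilde T^2\,dG_0<\infty .
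\]
Every $f_\theta$ with $\theta$ interior is regular, with $H=\|v\|^2$ and $V$ equal to the inverse Fisher information.

The following expansion is essentially Beran's \cite{Beran}, and uses only A1. It is linear in $g^{1/2}$. The corresponding expansion in $g$ has a remainder, which is set to zero in \cite{WH} but cannot be neglected here.

\begin{Lemma}\label{lem:expand}
The regular densities form an open set in Hellinger distance. If $g_0$ is regular, then as $h(g,g_0)\to0$ over integrable $g\ge0$,
\[
T(g)-\theta_0=\{H^{-1}+o(1)\}\langle v,g^{1/2}\rangle .
\]
\end{Lemma}

\begin{proof}
The function $F_g(\theta)=\langle s_\theta,g^{1/2}\rangle$ and its first two derivatives converge uniformly to those of $F_{g_0}$. Its maximizers therefore tend to $\theta_0$, and eventually lie in a fixed interval on which $F_g''<0$. This gives regularity. By the mean value theorem, $0=F_g'(\theta_0)+F_g''(\bar\theta)(T(g)-\theta_0)$, where $F_g''(\bar\theta)\to-H$.
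\end{proof}

Write $\TV_J$ for the total variation of $v$ on an interval $J$. We use A2 through the boundedness of $v$ and the inequalities
\begin{equation}\label{eq:bv}
\sup_J|v|\le\inf_J|v|+\TV_J\le\frac1{|J|}\int_J|v|+\TV_J,\qquad \sum_J\TV_J\le C,
\end{equation}
where the sum runs over any family of intervals with disjoint interiors.

\subsection{Regions of Low Density}

A smooth nonnegative function can have many narrow dips, so it need not be nearly constant in relative terms on short intervals. The next lemma controls these dips for both the upper and the lower bound. It combines a stopping construction in the style of \cite{FP} with the classical sublevel set estimate (see \cite{CCW}).

\begin{Lemma}\label{lem:cover}
Let $g\in\mathscr C^\beta$ be nonnegative. There is a family $\mathscr Q$ of closed dyadic subintervals of $\mathscr X$, with disjoint interiors and lengths less than one, that has the following properties.
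\begin{itemize}
\item[(a)] On each $Q\in\mathscr Q$, $g\le C|Q|^\beta$. If $x$ lies in no $Q$, then $g(y)\le C|y-x|^\beta$ for all $y$.
\item[(b)] If $0<a<1/\beta$, then $\int_Qg^{-a}\le C|Q|^{1-a\beta}$.
\item[(c)] If $\beta>1$ and $g\ge\Delta$ for some $\Delta\in(0,1]$, then $\int_Q|g'|/g\le C\log(2/\Delta)$.
\end{itemize}
The constants depend only on $\beta$, $a$ and an upper bound for $\|g\|_{\mathscr C^\beta}$.
\end{Lemma}

\begin{proof}
Let $\ell(x)=\max_{0\le i\le m}|g^{(i)}(x)|^{1/(\beta-i)}$. Choose $c\in(0,1)$ with $c\sup\ell<1$ and $mc+\|g\|_{\mathscr C^\beta}c^{\beta-m}\le1/2$. Let $\mathscr Q$ consist of the maximal dyadic intervals with $|Q|\le c\max_Q\ell$. A point in no such interval has $\ell(x)=0$, and Taylor's theorem gives the second part of (a).

Fix $Q\in\mathscr Q$, let $x$ maximize $\ell$ on $Q$, and put $l=\ell(x)$. Maximality gives $|Q|\le cl<2|Q|$. For $y\in Q$ and $0\le i\le m$,
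\[
|g^{(i)}(y)-g^{(i)}(x)|\le\sum_{j=i+1}^m l^{\beta-j}(cl)^{j-i}+\|g\|_{\mathscr C^\beta}(cl)^{\beta-i}\le\tfrac12l^{\beta-i}.
\]
Thus $|g^{(i)}|\le\frac32l^{\beta-i}$ on $Q$ for every $i$, which proves (a), and $|g^{(i)}|\ge\frac12l^{\beta-i}$ on $Q$ for some $i$. If the latter holds with $i=0$, then (b) and (c) are immediate.

Suppose that it holds with $i\ge1$. By Rolle's theorem $g$ has at most $i$ monotone pieces on $Q$, which gives (c). If $\{y\in Q:g(y)\le t\}$ has measure $\mu>0$, it contains $i+1$ points at mutual distances at least $\mu/(2i)$. The divided difference of $g$ at these points is at most $Ct\mu^{-i}$ in absolute value, and it is a value of $g^{(i)}/i!$. Hence $\mu\le Cl(t/l^\beta)^{1/i}$. Since $a<1/\beta<1/i$, integrating this bound gives (b).
\end{proof}

\subsection{Prior on Density Functions}

Fix $\beta>0$ and set
\[
w=\lceil n^{1/(\beta+1)}\rceil^{-1},\qquad\Delta=w^\beta,\qquad\text{so that}\quad 2^{-\beta-1}\le nw\Delta\le1 .
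\]
Partition $\mathscr X$ into bins $I_j$ of length $w$, and choose $\alpha_j>0$ with $\sum_j\alpha_j=1$. Let $\mathscr P_n$ be the set of densities on $[0,1]$ obtained by normalizing nonnegative polynomials of degree at most $m$ with integer coefficients in $[-n,n]$. When $\mathscr X=\mathbb R$ and $\beta\le2$, we keep only the uniform density in $\mathscr P_n$. The prior $\pi_\beta$ is the law of
\[
g=\sum_j\omega_jp_j,
\]
where $\omega$ is Dirichlet with parameters $(\alpha_j)$, and the shapes $p_j$ are drawn independently and uniformly from $\mathscr P_n$ and rescaled to densities on $I_j$. On the line with $\beta\le2$, this is an ordinary random histogram with countably many bins.

Let $N_j$ be the number of observations in $I_j$. Under the posterior, the weights and the shapes remain independent, and the probability of $p_j=p$ is proportional to $\prod_{X_i\in I_j}p(X_i)$. The weights are proportional to
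\[
W_j=\Gamma_j+\sum_{i:X_i\in I_j}e_i,
\]
where $\Gamma_j\sim\mathrm{Gamma}(\alpha_j,1)$ and $e_i\sim\mathrm{Exp}(1)$ are independent. A draw from the BMH posterior is therefore $T(\hat g)$, where
\begin{equation}\label{eq:ghat}
\hat g=n^{-1}\sum_jW_jp_j .
\end{equation}
The MHB estimate has the same form, with $e_i=1$, $\Gamma_j=\alpha_j$, and $p_j$ replaced by its posterior mean. We use \eqref{eq:ghat} for both methods. Probabilities and expectations refer jointly to the data and the posterior draw.

\subsection{Consistency of MHB and BMH}

Put $\lambda_j=nG_0(I_j)$, and let $u_j$ be the uniform density on $I_j$. Let $p_{0j}$ be the conditional density of $G_0$ on $I_j$, with $p_{0j}=u_j$ if $\lambda_j=0$. Write
\[
h_j=h(p_j,p_{0j})\le\sqrt2,\qquad t_j=\Delta+\sup_{I_j}g_0 .
\]
We will use the elementary inequality
\begin{equation}\label{eq:normalize}
\Big\|\frac y{\|y\|}-\frac z{\|z\|}\Big\|\le\frac{2\|y-z\|}{\max(\|y\|,\|z\|)} .
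\end{equation}

\begin{Lemma}\label{lem:bins}
Let $g_0\in\mathscr C^\beta$ and use the prior $\pi_\beta$. For both methods, all large $n$ and all $j$,
\[
t_j/\Delta\le C(1+\lambda_j),\qquad E(W_j^{1/2}-\lambda_j^{1/2})^2\le4,\qquad E(W_jh_j^2)\le C\log n .
\]
Moreover, $h(\hat g,g_0)\to0$ in probability.
\end{Lemma}

\begin{proof}
Express the Taylor polynomial of $g_0/\Delta$ on $I_j$ in the coordinate that maps $I_j$ to $[0,1]$. Round its coefficients and add a sufficiently large fixed integer. This gives a polynomial $R$ with integer coefficients of size at most $C/\Delta\le n$ such that
\begin{equation}\label{eq:bracket}
g_0\le\Delta R\le g_0+C\Delta\quad\text{on }I_j .
\end{equation}
The maximum of a nonnegative polynomial of degree at most $m$ on an interval is at most $C$ times its average. This proves the first inequality.

Next, $E(W_j-\lambda_j)^2\le2\lambda_j+2$, and dividing by $\lambda_j$ proves the second inequality when $\lambda_j\ge1$. When $\lambda_j<1$, its left side is at most $EW_j+\lambda_j\le3$.

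Given the data, $W_j$ is independent of $p_j$ and has mean $N_j+\alpha_j$. For the third inequality it is therefore enough to bound $E(N_jh_j^2)$ when $\lambda_j>0$. By convexity of $h^2$ we need only consider BMH. We use the square-root argument familiar from \cite{BC,Walker}. By \eqref{eq:bracket}, the normalization of $R$ is a shape bounded below by $p_{0j}e^{-C/\lambda_j}$. Hence
\[
\pi_\beta(p_j=p\mid X_1,\ldots,X_n)\le\pi_\beta(p_j=p\mid X_1,\ldots,X_n)^{1/2}\le e^{CN_j/\lambda_j}\prod_{X_i\in I_j}\Big\{\frac{p(X_i)}{p_{0j}(X_i)}\Big\}^{1/2}.
\]
Given $N_j$, the product has mean $\{1-h^2(p,p_{0j})/2\}^{N_j}\le e^{-N_jh^2(p,p_{0j})/2}$. Summing over $p$,
\[
E(e^{N_jh_j^2/2}\mid N_j)\le(2n+1)^{m+1}e^{CN_j/\lambda_j}.
\]
Jensen's inequality and $EN_j=\lambda_j$ give $E(N_jh_j^2)\le C\log n$.

It remains to treat uniform shapes on $\mathbb R$ with $1<\beta\le2$, for which we use Glaeser's argument \cite{Glaeser}. Since $g_0(x\pm y)\ge0$, we have $|g_0'(x)|\le g_0(x)/y+Cy^{\beta-1}$ for all $y>0$. Taking $y=(g_0(x)+\Delta)^{1/\beta}$ shows that $(g_0+\Delta)^{1/2}$ has derivative bounded by $C\Delta^{1/2}/w$. So $g_0^{1/2}$ oscillates by at most $C\Delta^{1/2}$ on a bin, and \eqref{eq:normalize} gives $E(N_jh_j^2)=\lambda_jh^2(u_j,p_{0j})\le Cnw\Delta\le C$.

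Finally, bin $j$ contributes at most $n^{-1}\min(C\log n,\,2\lambda_j+\alpha_j)$ to $Eh^2(\hat g,g_0)$. For every $K\ge1$, the total is at most $CK\log n/(nw)+2G_0(|x|>K)+1/n$. Let $n\to\infty$ and then $K\to\infty$.
\end{proof}

\section{Efficiency}

Let $\hat T=\theta_0+n^{-1}\sum_i\tilde T(X_i)$. We say that \emph{both methods are efficient} at $g_0$ if the MHB estimate equals $\hat T+o_P(n^{-1/2})$ and BMH satisfies the BvM theorem. The latter means that the posterior law of $\sqrt n\{T(g)-\hat T\}$ converges weakly to $N(0,V)$ in probability.

Estimators in our lower bounds may be randomized. If the BvM theorem holds, a single posterior draw is a root-$n$ consistent estimator. The lower bounds therefore apply to every sequence of priors.

\subsection{Asymptotic Normality of MHB and the BvM Theorem for BMH}

\begin{Theorem}\label{thm:upper}
Assume A1 and A2, let $g_0\in\mathscr C^\beta$ be regular, and use the prior $\pi_\beta$. Suppose that $\int|v|g_0^{-a}<\infty$, where $0<a\le\min(1/2,1/\beta)$. Then, for both methods,
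\begin{equation}\label{eq:main}
T(\hat g)-\theta_0=\frac1n\sum_{i=1}^ne_i\tilde T(X_i)+o_P(n^{-1/2})+O_P\big(n^{-r(\beta,a)}\log^{3/2}n\big).
\end{equation}
In particular, both methods are efficient at every regular $g_0\in\mathscr C^\beta$ with $\beta>1$ and $2\beta\gamma(g_0)>1$.
\end{Theorem}

\begin{proof}
\emph{Step 1: two deterministic sums.} Let $v_j=\sup_{I_j}|v|$ and $\chi_j=h(p_{0j},u_j)$. By \eqref{eq:bv} and $w\le\Delta^a$,
\begin{equation}\label{eq:S1}
\sum_jwv_j(\Delta/t_j)^a\le\Delta^a\int|v|g_0^{-a}+Cw\le C\Delta^a .
\end{equation}
We claim also that
\begin{equation}\label{eq:S2}
\sum_jwv_j\chi_j\le C\Delta^a\log n .
\end{equation}
Let $o_j$ be the oscillation of $g_0$ on $I_j$. Then $\chi_j\le4(\Delta+o_j)/t_j$. This is trivial if $\sup_{I_j}g_0\le\Delta$. Otherwise it follows from \eqref{eq:normalize}, on comparing $g_0^{1/2}$ with its supremum on $I_j$. If $\beta\le1$, then $o_j\le C\Delta$, and \eqref{eq:S2} follows from \eqref{eq:S1}.

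If $\beta>1$, then $o_j/t_j$ is bounded both by $1$ and by $\int_{I_j}|g_0'|/(g_0+\Delta)$. Apply Lemma \ref{lem:cover} to $g_0+\Delta$, whose intervals cover $\mathscr X$. Using \eqref{eq:bv} and parts (c) and (a),
\begin{align*}
\sum_jwv_j\frac{o_j}{t_j}&\le Cw+w\int\frac{|v||g_0'|}{g_0+\Delta}\le Cw+C\log n\sum_Qw\sup_Q|v|\\
&\le C\log n\Big\{w+\int|v|\Big(\frac\Delta{g_0+\Delta}\Big)^{1/\beta}\Big\}\le C\Delta^a\log n .
\end{align*}
Together with \eqref{eq:S1}, this proves \eqref{eq:S2}.

\emph{Step 2: the shapes.} Put $d_j=p_j^{1/2}-p_{0j}^{1/2}$ and $z_j=\langle v,p_{0j}^{1/2}\rangle$, so that $|z_j|\le v_j\sqrt w$. Since $\sum_jz_j\lambda_j^{1/2}=\sqrt n\langle v,g_0^{1/2}\rangle=0$,
\begin{equation}\label{eq:split}
\sqrt n\langle v,\hat g^{1/2}\rangle=\sum_jW_j^{1/2}\langle v,d_j\rangle+\sum_jz_j(W_j^{1/2}-\lambda_j^{1/2}).
\end{equation}
We have $\|d_j\|=h_j$ and $\langle p_{0j}^{1/2},d_j\rangle=-h_j^2/2$. On $I_j$, replace $v$ by one of its values, which is a multiple of $u_j^{1/2}$, and then replace $u_j^{1/2}$ by $p_{0j}^{1/2}$. This gives
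\[
|\langle v,d_j\rangle|\le\sqrt w\,\{\TV_{I_j}h_j+v_j\chi_jh_j+v_jh_j^2\}.
\]
By Lemma \ref{lem:bins}, $E(W_j^{1/2}h_j)\le C\sqrt{\log n}$. Now multiply the inequality
\[
(1+\lambda_j)^{1/2}\le1+W_j^{1/2}+|W_j^{1/2}-\lambda_j^{1/2}|
\]
by $W_j^{1/2}h_j^2$ and take expectations. The same lemma, the Cauchy-Schwarz inequality and $a\le1/2$ yield
\[
E(W_j^{1/2}h_j^2)\le C(1+\lambda_j)^{-1/2}\log n\le C(\Delta/t_j)^a\log n .
\]
By \eqref{eq:bv}, \eqref{eq:S1} and \eqref{eq:S2}, the first sum in \eqref{eq:split} has expected absolute value at most $Cw^{-1/2}\Delta^a\log^{3/2}n$.

\emph{Step 3: the weights.} For $\lambda_j\ge1$, write
\[
W_j^{1/2}-\lambda_j^{1/2}=\frac{W_j-\lambda_j}{2\lambda_j^{1/2}}-\frac{(W_j^{1/2}-\lambda_j^{1/2})^2}{2\lambda_j^{1/2}} .
\]
In the second sum of \eqref{eq:split}, the quadratic terms and the bins with $\lambda_j<1$ have total expected absolute value at most
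\[
C\sum_j|z_j|(1+\lambda_j)^{-1/2}\le Cw^{-1/2}\Delta^a .
\]
The contribution of the $\Gamma_j$ to the linear terms has expected absolute value at most $\sum_j|z_j|\alpha_j\le C\sqrt w$. What remains is
\begin{equation}\label{eq:linear}
Hn^{-1/2}\sum_{i=1}^n\Big\{e_i\psi_n(X_i)-\int\psi_n\,dG_0\Big\},
\end{equation}
where $\psi_n$ is the $G_0$-average of $\tilde T$ on each bin with $\lambda_j\ge1$, and is zero on the other bins.

The omitted bins have total probability at most $CK/(nw)+G_0(|x|>K)$ for every $K\ge1$, so this probability tends to zero. The averaging operators that define $\psi_n$ are contractions of $L_2(G_0)$, and they converge to the identity on continuous functions of compact support. Hence $\psi_n\to\tilde T$ in $L_2(G_0)$. Computing the variance of the difference shows that \eqref{eq:linear} equals $Hn^{-1/2}\sum_ie_i\tilde T(X_i)+o_P(1)$. Since $(nw)^{-1/2}\Delta^a\le Cn^{-r(\beta,a)}$, Lemmas \ref{lem:expand} and \ref{lem:bins} give \eqref{eq:main}.

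\emph{Step 4: the limit.} If $\beta>1$ and $2\beta\gamma>1$, choose $1/(2\beta)<a<\min(\gamma,1/2,1/\beta)$. The integral condition holds because $g_0$ is bounded, and $r(\beta,a)>1/2$. Taking $e_i=1$ in \eqref{eq:main} proves the assertion for MHB. For BMH,
\[
\sqrt n\{T(\hat g)-\hat T\}=n^{-1/2}\sum_i(e_i-1)\tilde T(X_i)+o_P(1).
\]
Almost surely $n^{-1}\sum_i\tilde T(X_i)^2\to V$ and $n^{-1}\max_{i\le n}\tilde T(X_i)^2\to0$. Lindeberg's theorem therefore applies to the sum conditionally on the data, as it does for the Bayesian bootstrap \cite{Lo}. By Markov's inequality the remainder is also negligible conditionally, in probability.
\end{proof}

\subsection{A Lower Bound for All Methods}

For $0<\delta<1$, let $\mathscr N_{\beta,\delta}(g_0)$ consist of the densities $(1-\eta)g_0+q$, where $q\ge0$ is infinitely differentiable with compact support, $\eta=\int q\le\delta$, and $\|q\|_{\mathscr C^\beta}\le\delta$. These are gross-error contaminations of $g_0$ that are small in both mass and H\"older norm.

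\begin{Theorem}\label{thm:lower}
Assume A1 and A2, and let $g_0\in\mathscr C^\beta$ be regular with $2\beta\gamma(g_0)<1$. Let $\rho>r(\beta,\gamma(g_0))$ and $0<\delta<1$. For infinitely many $n$, every estimator $\hat\theta_n$ satisfies
\[
\sup_{g\in\mathscr N_{\beta,\delta}(g_0)}P_g\{|\hat\theta_n-T(g)|>n^{-\rho}\}\ge1/3 .
\]
\end{Theorem}

To prove this, we add the same small mass to each of many intervals and vary how it is divided between their two halves. Let $J_j=[x_j,x_j+w]$, $1\le j\le k$, be subintervals of $\mathscr X$ with disjoint interiors, where $w$ is now arbitrary. Let $0\le b\le1$ be supported in $[0,w/2]$ and equal to one on a set of measure at least $w/4$. For $t>0$ and $\xi\in[0,1]^k$, put
\begin{equation}\label{eq:perturb}
q_\xi(x)=t\sum_{j=1}^k\{\xi_jb(x-x_j)+(1-\xi_j)b(x-x_j-w/2)\},\qquad g_\xi=(1-\eta)g_0+q_\xi .
\end{equation}
Here $\eta=\int q_\xi\le ktw/2$ does not depend on $\xi$. Let $S=\sum_j\int_{J_j}|v|$.

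\begin{Lemma}\label{lem:mix}
Fix a regular $g_0$, an integer $M\ge1$ and $B>0$. There is $c\in(0,1)$, depending only on these and on the family, with the following property. If $g_0\le Bt$ on every $J_j$ and
\begin{equation}\label{eq:cond}
w\le cS,\qquad ktw\le c,\qquad k(ntw)^{2M}\le c,
\end{equation}
then for every estimator $\hat\theta_n$ there is a $\xi$ with $P_{g_\xi}\{|\hat\theta_n-T(g_\xi)|>cS\sqrt t\}\ge1/3$.
\end{Lemma}

\begin{proof}
Let $Z\sim\mathrm{Bin}(2M,1/2)$, and let $\mu_0$ and $\mu_1$ be the laws of $Z/(2M)$ given that $Z$ is even and odd, respectively. Integration against $\mu_0-\mu_1$ is a finite difference of order $2M$. Thus, for $\varphi$ continuous on $[0,1]$ and smooth on $(0,1)$,
\begin{equation}\label{eq:diff}
\int\varphi\,d(\mu_0-\mu_1)=c_M\varphi^{(2M)}(\zeta)\quad\text{for some }\zeta\in(0,1),
\end{equation}
where $c_M>0$. In particular, the two laws have the same moments of order less than $2M$.

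For $x\in J_j$, let $\phi(x)=\int g_\xi^{1/2}(x)\,d(\mu_1-\mu_0)(\xi_j)$. The even derivatives of the square root are negative, so \eqref{eq:diff} gives $\phi\ge0$. Where the relevant translate of $b$ equals one, it gives $\phi\ge c'\sqrt t$, because $g_\xi\le(B+1)t$. Also $\phi\le\sqrt t$. It follows that
\[
\Big|\int_{J_j}v\phi\Big|\ge\sqrt t\Big(c_1\int_{J_j}|v|-w\TV_{J_j}\Big),
\]
where $c_1>0$ depends only on $M$ and $B$. Define product laws $\Pi_0$ and $\Pi_1$ for $\xi$ as follows. Their $j$th marginals are $\mu_0$ and $\mu_1$ if $\int_{J_j}v\phi\ge0$, and are interchanged otherwise.

Because $\langle v,g_0^{1/2}\rangle=0$,
\[
F(\xi):=\langle v,g_\xi^{1/2}\rangle=\sum_j\int_{J_j}v\,\big[g_\xi^{1/2}-\{(1-\eta)g_0\}^{1/2}\big].
\]
The terms are independent under either law, and the $j$th is bounded in absolute value by $\sqrt t\int_{J_j}|v|$. Hence $|F|\le S\sqrt t$, and the variance of $F$ is at most $CtwS\le CctS^2$. For small $c$, the means of $F$ under $\Pi_1$ and $\Pi_0$ differ by at least $c_1S\sqrt t/2$.

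We also have $h^2(g_\xi,g_0)\le2\eta\le c$. By Lemma \ref{lem:expand}, $|T(g_\xi)-\theta_0-F(\xi)/H|$ is at most an arbitrarily small multiple of $S\sqrt t$ when $c$ is small. Chebyshev's inequality now gives numbers $\tau_0$ and $\tau_1$ with
\[
\tau_1-\tau_0\ge\frac{c_1S\sqrt t}{2H},\qquad\Pi_i\Big\{|T(g_\xi)-\tau_i|\le\frac{\tau_1-\tau_0}4\Big\}\ge0.9\quad(i=0,1).
\]

The likelihood $\prod_ig_\xi(X_i)$ is a polynomial in $\xi$, whose degree in $\xi_j$ is at most the number of observations in $J_j$. Its averages under $\Pi_0$ and $\Pi_1$ therefore agree unless some $J_j$ contains at least $2M$ observations. That event has probability at most $k\{n(B+1)tw\}^{2M}\le0.1$ for small $c$. So every test between the two mixtures has error probabilities summing to at least $0.9$. If the lemma failed with $c<c_1/(8H)$, choosing the $\tau_i$ nearest to $\hat\theta_n$ would give a sum of at most $2(1/3+0.1)<0.9$.
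\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose $\gamma(g_0)<a<a'<1/(2\beta)$ and $M\ge2$ with $r(\beta,a')<\rho(1-1/M)$. We first find a sequence $w\to0$, and intervals $J_1,\ldots,J_k$ of length $w$, such that
\begin{equation}\label{eq:cells}
g_0\le Cw^\beta\text{ on each }J_j,\qquad kw^{1+\beta}\to0,\qquad S\ge w^{a'\beta}.
\end{equation}
Apply Lemma \ref{lem:cover} to $g_0$. Suppose first that $|v|$ has positive integral over some bounded subset of the complement of $\bigcup\mathscr Q$. Take the dyadic intervals of length $w$ that meet this subset. Then $k\le C/w$ and $S$ is bounded below, so part (a) gives \eqref{eq:cells}.

Otherwise $v=0$ almost everywhere outside $\bigcup\mathscr Q$. By part (b) and \eqref{eq:bv},
\begin{equation}\label{eq:diverge}
\infty=\int|v|g_0^{-a}\le C\sum_Q|Q|^{1-a\beta}\sup_Q|v|\le C+C\sum_Q|Q|^{-a\beta}\int_Q|v| .
\end{equation}
Part (b) and Jensen's inequality also give $\int_Qg_0\ge c|Q|^{1+\beta}$, so $\sum_Q|Q|^{1+\beta}<\infty$. For each dyadic $w$, take all $Q\in\mathscr Q$ of length $w$. Their number $k$ is finite and $kw^{1+\beta}\to0$. If $S<w^{a'\beta}$ for all small $w$, the last series in \eqref{eq:diverge} would converge. This proves \eqref{eq:cells}.

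In \eqref{eq:perturb}, take $b(x)=b_0(x/w)$ for a suitable fixed smooth $b_0$, and $t=\epsilon w^\beta$. For a small fixed $\epsilon\in(0,1)$ we have $\|q_\xi\|_{\mathscr C^\beta}\le C\epsilon\le\delta$. Thus all $g_\xi$ lie in $\mathscr N_{\beta,\delta}(g_0)$ when $w$ is small. Put $n=\lfloor w^{-(1+\beta)(1-1/M)}\rfloor$. Then
\[
w/S\to0,\qquad ktw\to0,\qquad k(ntw)^{2M}\le kw^{2(1+\beta)}\to0 .
\]
Lemma \ref{lem:mix} applies with $B=C/\epsilon$. The resulting error is at least a constant times
\[
w^{\beta(1/2+a')}\asymp n^{-r(\beta,a')/(1-1/M)},
\]
which eventually exceeds $n^{-\rho}$.
\end{proof}

\section{Robustness Properties}

Theorem \ref{thm:upper} concerns a fixed density, whereas the unfavorable density in Theorem \ref{thm:lower} changes with $n$. We now obtain failure at a fixed density, so that the two bounds can be compared on the same class. Failures of this kind for other functionals with finite information bounds go back to \cite{RB}. We use a standard category argument.

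\begin{Lemma}\label{lem:baire}
Let $\mathscr B$ be a nonempty complete metric space of regular densities, in which convergence implies $L_1$ convergence. Suppose that $\hat\theta_n-T(g)=O_P(\epsilon_n)$ under every $g\in\mathscr B$. Then there are a nonempty open set $U\subset\mathscr B$ and an integer $D$ such that, for all $g\in U$,
\begin{equation}\label{eq:baire}
P_g\{|\hat\theta_n-T(g)|>D\epsilon_n\}\le1/4\quad\text{for all }n\ge D .
\end{equation}
\end{Lemma}

\begin{proof}
For fixed $n$, the law of the sample is continuous in $g$ in total variation, and $T$ is continuous by Lemma \ref{lem:expand}. By Fatou's lemma, the probability in \eqref{eq:baire} is lower semicontinuous in $g$. The sets of $g$ satisfying \eqref{eq:baire}, for $D=1,2,\ldots$, are therefore closed, and they cover $\mathscr B$. By Baire's theorem one of them has nonempty interior.
\end{proof}

Let $\mathscr X=\mathbb R$, and let $f=f_{\theta_*}$ with $\theta_*$ interior. The gross-error model with smoothness $\beta$ is
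\[
\mathscr E_{\alpha,\beta}=\{(1-\alpha)f+\alpha q:\ q\text{ a density}\}\cap\mathscr C^\beta .
\]
We say that $\alpha\in(0,1)$ is \emph{small} if every density $(1-\alpha)f+\alpha q$ is regular. By Lemma \ref{lem:expand}, this holds for all $\alpha$ near zero. As in the robustness theorem of \cite{WH}, the posterior is assessed around $T(g_0)$. Define
\[
\gamma_\theta=\sup\Big\{a>0:\int|\dot s_\theta|f^{-a}<\infty\Big\},\qquad\gamma_-=\inf_\theta\gamma_\theta,\qquad\gamma_+=\sup_\theta\gamma_\theta .
\]

\begin{Theorem}\label{thm:gross}
Assume A1 and A2. Let $f\in\mathscr C^\beta$ be positive on $\mathbb R$, and let $\alpha$ be small.
\begin{itemize}
\item[1.] Suppose that $\gamma_->0$ and $\rho<\min\{1/2,\,r(\beta,\min(\gamma_-,1/2))\}$. Under $\pi_\beta$, both methods have error $O_P(n^{-\rho})$ at every $g_0\in\mathscr E_{\alpha,\beta}$. If $\beta>1$ and $2\beta\gamma_->1$, both are efficient at every such $g_0$.
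\item[2.] Suppose that $2\beta\gamma_+<1$ and $\rho>r(\beta,\gamma_+)$. For every sequence of estimators there is a $g_0\in\mathscr E_{\alpha,\beta}$ under which $\hat\theta_n-T(g_0)$ is not $O_P(n^{-\rho})$.
\item[3.] Suppose that $\gamma_+=0$ and $f\in\mathscr C^\infty$. For every sequence of estimators there is a $g_0\in\mathscr E_{\alpha,\infty}$ under which $\hat\theta_n-T(g_0)$ is not $O_P(n^{-1/2})$.
\end{itemize}
\end{Theorem}

\begin{proof}
Part 1: Since $g_0\ge(1-\alpha)f$, we have $\gamma(g_0)\ge\gamma_-$. Apply Theorem \ref{thm:upper} with $a$ just below $\min(\gamma_-,1/2,1/\beta)$, noting that $r(\beta,1/\beta)>1/2$.

Part 2: Let $\mathscr D$ consist of the densities $(1-\eta)f+q$, where $q\ge0$ is infinitely differentiable with compact support and $\eta=\int q<\alpha$. Its closure $\mathscr B$ in the norm $\|\cdot\|_{\mathscr C^\beta}+\|\cdot\|_{L_1}$ is complete and is contained in $\mathscr E_{\alpha,\beta}$. If the assertion fails, Lemma \ref{lem:baire} gives an open set $U$ on which \eqref{eq:baire} holds with $\epsilon_n=n^{-\rho}$. Choose $g_1\in U\cap\mathscr D$. For small $\delta$ we have $\mathscr N_{\beta,\delta}(g_1)\subset U\cap\mathscr D$. Since $f$ is positive and continuous, $g_1\le Cf$, and so $\gamma(g_1)\le\gamma_+$. Theorem \ref{thm:lower} at $g_1$, with an exponent strictly between $r(\beta,\gamma_+)$ and $\rho$, contradicts \eqref{eq:baire}.

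Part 3: Take instead the closure of $\mathscr D$ in the Fr\'echet space $\mathscr C^\infty\cap L_1$, and let $\epsilon_n=n^{-1/2}$. A basic neighborhood involves only finitely many norms. Hence $U$ contains $\mathscr N_{\beta',\delta}(g_1)$ for some $g_1\in\mathscr D$, some finite $\beta'$ and some $\delta>0$. Since $\gamma(g_1)=0$ and $r(\beta',0)<1/2$, Theorem \ref{thm:lower} again gives a contradiction.
\end{proof}

\section{Demonstration}

\subsection{Location and Scale Families}

We call $\beta_*$ the \emph{critical smoothness} of a gross-error model if two statements hold. For $\beta>\beta_*$, some sequence of priors makes both methods efficient throughout $\mathscr E_{\alpha,\beta}$. For $\beta<\beta_*$, no estimator is root-$n$ consistent throughout $\mathscr E_{\alpha,\beta}$.

\begin{Corollary}\label{cor:families}
Let $\alpha$ be small. For every location family satisfying A1 and A2, with $f\in\mathscr C^\beta$ positive and $\beta<1$, no estimator of $T(g_0)$ is root-$n$ consistent throughout $\mathscr E_{\alpha,\beta}$. The following critical values hold.
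\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}\hline
Family & $\gamma_\theta$ & $\beta_*$ & Best exponent for $\beta<\beta_*$\\ \hline
Normal, logistic or Student location & $\frac12$ & $1$ & $\frac{\beta}{\beta+1}$\\ \hline
Student $t_\nu$ scale, $\nu>1$ & $\frac{\nu-1}{2(\nu+1)}$ & $\frac{\nu+1}{\nu-1}$ & $\frac{\nu\beta}{(\nu+1)(\beta+1)}$\\ \hline
\end{tabular}
\end{center}
The last column is the supremum of the $\rho$ for which some estimator has error $O_P(n^{-\rho})$ throughout $\mathscr E_{\alpha,\beta}$. MHB and BMH attain every smaller exponent. In the first row, ordinary random histograms suffice. For the Cauchy scale family, no estimator is root-$n$ consistent throughout $\mathscr E_{\alpha,\infty}$.
\end{Corollary}

\begin{proof}
For a location family take $\theta_*=0$ and $s=f^{1/2}$. By A1, $s$ is locally absolutely continuous and tends to zero at infinity. Let $\theta\ge0$. For small $y>0$, let $x_y$ be the last point at which $s=y$. Then
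\[
\int|\dot s_\theta|f^{-a}\ge y^{-2a}\int_{x_y}^\infty|s'(x-\theta)|\,dx\ge y^{-2a}\int_{x_y}^\infty|s'|\ge y^{1-2a}.
\]
Letting $y\to0$ shows that $\gamma_\theta\le1/2$. For $\theta<0$ use the left tail. The first assertion follows from part 2 of Theorem \ref{thm:gross}.

The named families have densities in $\mathscr C^\infty$, and direct differentiation verifies A1 and A2. As $|x|\to\infty$, the function $|\dot s_\theta|f^{-a}$ has order
\[
|x|e^{-(x-\theta)^2/4+ax^2/2},\qquad e^{-(1/2-a)|x|},\qquad|x|^{-1-(\nu+1)(1/2-a)},\qquad|x|^{-(\nu+1)(1/2-a)}
\]
for normal location, logistic location, Student location and Student scale, respectively. This gives the stated values of $\gamma_\theta$, and $\gamma_\theta=0$ for Cauchy scale. Apply Theorem \ref{thm:gross}. In the first row we may use $\pi_{\min(\beta,2)}$, which has uniform shapes.
\end{proof}

\subsection{Correctly Specified Families}

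One attraction of MHB and BMH is that the density prior can be chosen before the parametric family. The Cauchy example limits this freedom even when there is no contamination.

\begin{Theorem}\label{thm:generic}
Let $\hat g_n$ be a sequence of possibly randomized density estimators on $\mathbb R$ that is Hellinger consistent at every positive density in $\mathscr C^\infty$. There are a positive density $g_0\in\mathscr C^\infty$ and a bounded smooth $u\ne0$, with $\int u\,dG_0=0$, for which the following holds. The family
\[
f^*_t=(1+tu)g_0,\qquad|t|\le1/(2\|u\|_\infty),
\]
satisfies A1, but its minimum Hellinger distance estimate $T^*(\hat g_n)$ is not $O_P(n^{-1/2})$ under $t=0$.
\end{Theorem}

\begin{proof}
Apply part 3 of Theorem \ref{thm:gross} to the Cauchy scale family and the estimators $T(\hat g_n)$. Let $g_0$ be the resulting density, with associated $\theta_0$, $v$ and $H$. Since $|v|\le Cf^{1/2}$ and $g_0\ge(1-\alpha)f$, the function $u=2v/g_0^{1/2}$ is bounded. It is smooth and has mean zero. The new family satisfies A1 because $1+tu\ge1/2$, and the derivative of its square root at $t=0$ is $v$. By consistency and Lemma \ref{lem:expand}, applied to each family,
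\[
T^*(\hat g_n)=\{H/\|v\|^2+o_P(1)\}\{T(\hat g_n)-\theta_0\}.
\]
The right side is not $O_P(n^{-1/2})$.
\end{proof}

The theorem applies to the posterior mean and to a posterior draw, under any sequence of priors that is consistent at these densities. The family $f_t^*$ has a concave log-likelihood with bounded derivatives, so its maximum likelihood estimate is efficient.

\subsection{Infinitely Differentiable Densities on the Unit Interval}

We return to the sample space of \cite{WH} and ask which smoothness classes make the lower bound on $g_0$ unnecessary. Let $L_0=1,L_1,L_2,\ldots$ be positive, with $L_i/L_{i-1}$ nondecreasing. The associated Denjoy-Carleman class consists of the smooth functions on $[0,1]$ that satisfy, for some $A$,
\begin{equation}\label{eq:dc}
\|g^{(i)}\|_\infty\le A^{i+1}L_i\quad\text{for all }i\ge0 .
\end{equation}
The class is \emph{quasi-analytic} if no nonzero member has a zero of infinite order. By the Denjoy-Carleman theorem \cite[Theorem 1.3.8]{Hormander}, this holds if and only if $\sum_iL_{i-1}/L_i=\infty$. For example, the analytic class $L_i=i!$ is quasi-analytic, while no Gevrey class $L_i=(i!)^\sigma$ with $\sigma>1$ is. Let $\mathscr K(A)$ be the set of regular densities satisfying \eqref{eq:dc}.

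\begin{Theorem}\label{thm:qa}
Let $\mathscr X=[0,1]$ and assume A1 and A2. Suppose that $\int_J|\dot s_\theta|>0$ for every interior $\theta$ and every interval $J\subset[0,1]$ of positive length. The following are equivalent.
\begin{itemize}
\item[1.] The class is quasi-analytic.
\item[2.] For every $A$ there is a $\beta$ such that, under $\pi_\beta$, both methods are efficient at every $g_0\in\mathscr K(A)$.
\item[3.] For every $A$, some estimator of $T(g_0)$ is root-$n$ consistent at every $g_0\in\mathscr K(A)$.
\end{itemize}
\end{Theorem}

\begin{proof}
Assume 1 and fix $A$. The orders of the zeros of densities satisfying \eqref{eq:dc} are bounded by some integer $m_0\ge2$. Otherwise the Arzel\`a-Ascoli theorem would give a limiting density that satisfies \eqref{eq:dc} and has a zero of infinite order. Each $g_0\in\mathscr K(A)$ thus has finitely many zeros, and $g_0^{-a}$ is integrable for $a<1/m_0$. Since $v$ is bounded, $\gamma(g_0)\ge1/m_0$. Theorem \ref{thm:upper} with $\beta=m_0$ gives 2. Clearly 2 implies 3.

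Now suppose that $\sum_iL_{i-1}/L_i<\infty$. We show that 3 fails. By \cite[Theorem 1.3.5]{Hormander}, for every summable sequence $a_0\ge a_1\ge\cdots>0$ there is a smooth density $\kappa$, supported in $[0,\sum_ia_i]$, with $|\kappa^{(i)}|\le2^i/(a_0\cdots a_i)$. Take $a_0=\epsilon$ and $a_i=\min(\epsilon,L_{i-1}/L_i)$. The support shrinks to a point as $\epsilon\to0$, and $a_i=L_{i-1}/L_i$ for all but finitely many $i$. Hence $\kappa$, and its convolution with any integrable function, has finite norm
\[
|g|_L=\sup_i\frac{\|g^{(i)}\|_\infty}{2^iL_i}.
\]

Fix $f=f_\theta$ with $\theta$ interior, and choose $\delta>0$ such that all densities within $L_1$ distance $\delta$ of $f$ are regular. Let $\mathscr D$ consist of the densities $g$ that vanish on some interval of positive length and satisfy $\|g-f\|_{L_1}<\delta$ and $|g|_L<A$. This set is nonempty for some $A\ge2$. To see this, remove a short interval at the right endpoint from $f$, renormalize, and convolve with a $\kappa$ of sufficiently short support. The closure $\mathscr B$ of $\mathscr D$ in the supremum norm is complete, and it is contained in $\mathscr K(A)$ by the Arzel\`a-Ascoli theorem.

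If 3 holds, Lemma \ref{lem:baire} gives $U$ and $D$ with $\epsilon_n=n^{-1/2}$. Choose $g_0\in U\cap\mathscr D$, vanishing on an interval $J$. Divide the left half of $J$ into $k$ intervals of length $w\le1/k$. Then $S$ is positive and does not depend on $k$. Let $b$ be the convolution of the indicator of $[0,3w/8]$ with a $\kappa$ supported in $[0,w/8]$. Put $t=k^{1/3}/n$, and let $c$ be the constant of Lemma \ref{lem:mix} for $M=B=1$.

We have $k(ntw)^2\le k^{-1/3}$ and $ktw\le t$. Fix $k$ so large that \eqref{eq:cond} holds for all large $n$ and $cSk^{1/6}>D$. As $n\to\infty$, $|g_\xi-g_0|_L\to0$ uniformly in $\xi$, and each $g_\xi$ vanishes on the right half of $J$. So all $g_\xi$ eventually lie in $U\cap\mathscr D$. By Lemma \ref{lem:mix}, at one of them the error exceeds $cSk^{1/6}n^{-1/2}$ with probability at least $1/3$. This contradicts \eqref{eq:baire}.
\end{proof}

\section{Discussion}

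The information bound for the minimum Hellinger distance functional is finite at every regular density. Whether it can be attained also depends on the weight that $|\dot s_\theta|$ places on regions of low density. For $\beta>1$, the sign of $2\beta\gamma-1$ separates densities at which MHB and BMH are efficient from densities near which no method is uniformly root-$n$ consistent. For the normal location family with gross errors, a random histogram already has the best possible threshold and rate exponent. Neither can be improved by Dirichlet process mixtures or by correcting the posterior.

Several questions remain. We have not decided the boundary case $2\beta\gamma=1$, and our rates leave factors of order $n^{o(1)}$ undetermined. When $\gamma>1/2$ and $\beta\le1$, our bounds need not match. That range includes the rough densities bounded away from zero that are treated in \cite{WH}. Our prior uses a specified value of $\beta$, and we do not know whether a prior on the bin width can adapt to the threshold. Finally, the proof of Theorem \ref{thm:upper} relies on bounded variation in one dimension, so multivariate data will require a different argument.

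\begin{thebibliography}{99}
\bibitem{BC} Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1034--1054.
\bibitem{Beran} Beran, R. (1977). Minimum Hellinger distance estimates for parametric models. \emph{Ann. Statist.} 5, 445--463.
\bibitem{BS} Berrett, T. B. and Samworth, R. J. (2019). Efficient two-sample functional estimation and the super-oracle phenomenon. arXiv:1904.09347.
\bibitem{BR} Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 381--393.
\bibitem{BM} Birg\'e, L. and Massart, P. (1995). Estimation of integral functionals of a density. \emph{Ann. Statist.} 23, 11--29.
\bibitem{CCW} Carbery, A., Christ, M. and Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. \emph{J. Amer. Math. Soc.} 12, 981--1015.
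\bibitem{CR} Castillo, I. and Rousseau, J. (2015). A Bernstein-von Mises theorem for smooth functionals in semiparametric models. \emph{Ann. Statist.} 43, 2353--2383.
\bibitem{FP} Fefferman, C. and Phong, D. H. (1978). On positivity of pseudo-differential operators. \emph{Proc. Natl. Acad. Sci. USA} 75, 4673--4674.
\bibitem{Glaeser} Glaeser, G. (1963). Racine carr\'ee d'une fonction diff\'erentiable. \emph{Ann. Inst. Fourier} 13, 203--210.
\bibitem{HJWW} Han, Y., Jiao, J., Weissman, T. and Wu, Y. (2020). Optimal rates of entropy estimation over Lipschitz balls. \emph{Ann. Statist.} 48, 3228--3250.
\bibitem{Hormander} H\"ormander, L. (1990). \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer.
\bibitem{LNS} Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.
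\bibitem{Lo} Lo, A. Y. (1987). A large sample study of the Bayesian bootstrap. \emph{Ann. Statist.} 15, 360--375.
\bibitem{RSH} Ray, K. and Schmidt-Hieber, J. (2018). Asymptotic nonequivalence of density estimation and Gaussian white noise for small densities. arXiv:1802.03425.
\bibitem{RB} Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. \emph{Ann. Statist.} 18, 925--938.
\bibitem{Walker} Walker, S. (2004). New approaches to Bayesian consistency. \emph{Ann. Statist.} 32, 2028--2043.
\bibitem{WH} Wu, Y. and Hooker, G. (2018). Asymptotic properties for methods combining minimum Hellinger distance estimates and Bayesian nonparametric density estimates. arXiv:1810.08219.
\bibitem{Yiu} Yiu, A., Fong, E., Holmes, C. and Rousseau, J. (2023). Semiparametric posterior corrections. arXiv:2306.06059.
\end{thebibliography}

\end{document}
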